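# The Power of Repetition: A Short Proof That Two Robots Can Learn Unlabeled Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bender and Slonim proved that two cooperating robots can learn a strongly-connected directed graph with $n$ indistinguishable nodes and outdegree $d$, without knowing $n$. They showed that $O(d^2n^6)$ steps suffice with high probability, and they outlined an improvement to $O(d^2n^5)$. We give short, self-contained proofs of both bounds, for deterministic algorithms and in the worst case. In our first algorithm the robots repeat one word of edge labels until their walk closes, map the closed walk, and lengthen the word so that it leaves that map. The analysis is a single count and uses no homing sequences. Our second algorithm saves a factor of $n$ by choosing among short words with a decision tree.

## 1 Introduction

Imagine two drivers lost in a city of one-way streets whose intersections all look alike. If they obey the same list of directions over and over, they will eventually go around in a circle. This is useful: a circuit can be driven as often as they like, so they can map it exactly. They can then add directions that lead off the circuit and start again. They may lose the old circuit for good. Even so, we show that after polynomially many rounds the circuit covers the whole city.

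This gives a short proof of the main theorem of Bender and Slonim [BS95, Theorem 12]. That theorem provides a randomized algorithm for two robots that is not told $n$, always outputs a graph isomorphic to the unknown graph, and halts in $O(d^2n^6)$ steps with probability $1-e^{-cn}$. Section 5.1 of their paper outlines a reduction to $O(d^2n^5)$, which is the bound announced in their introduction.

Our Theorem 3 gives the first bound and Theorem 7 gives the second. Both hold in the worst case, so they imply the statements about high probability and expected time. No outside result is used.

### 1.1 Related Work

Rivest and Schapire [RS93] learn automata without a reset by using a *homing sequence*, an experiment whose outcome determines the state in which it ends. Bender and Slonim adapt this method to two robots. They design an algorithm that assumes a reset and run one copy of it for each outcome of a candidate homing sequence. The copies may build false maps. Random tests expose the errors, the errors improve the candidate, and Chernoff bounds control the running time. We keep their model and their names for the robots. The pattern of moves that we call a lap is their procedure **Test**.

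The work closest to ours is that of Bender, Fernández, Ron, Sahai, and Vadhan [BF+02]. They show that one robot with one pebble can learn the graph deterministically if it knows an upper bound on $n$. When that bound is $O(n)$, their algorithm takes $O(d^2n^8)$ steps (see also the survey of results in [DHK18]). A second robot can act as a pebble that is never lost, so determinism in itself is not new here.

The idea of obtaining a closed walk by repetition and then mapping it comes from [BF+02]. To guarantee progress, they build an *orienting procedure*, a relative of an adaptive homing sequence, and keep a map for each of its outcomes. Section 4 shows that a counting argument can replace this machinery. We have not found that argument in earlier work, although extending a word to deal with one starting state after another is a familiar device in automata theory [Koh78]. Section 5 does follow the plan of [BF+02], with tests short enough to reach $O(d^2n^5)$. Lemma 1 is Floyd's cycle-finding method [Knu69, Section 3.1].

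### 1.2 Strategy of the Learning Algorithm

Robots that leave a mapped region cannot easily tell when they are back. Earlier proofs teach them to recognize where they are, so that they can resume an old map. Our first algorithm discards every unfinished map and keeps only a word $w$ of edge labels.

We measure progress from all starting nodes at once. For each node $u$, count the distinct edges crossed by following $w$ from $u$. Appending to $w$ cannot lower any of these $n$ counts, and none can exceed $dn$. It is therefore enough to raise some count in each round. The robots never need to know whether they have worked on that count before.

## 2 Preliminaries

The unknown graph $G=(V,E)$ is strongly connected and has $n$ nodes. The edges leaving each node are labeled $0,\dots,d-1$. Two robots, Lewis and Clark, start at the same node. They know $d$ but not $n$. They can communicate, and all they observe is whether they are at the same node. A *step* is one crossing of an edge by one robot. As in [BS95], we count steps and allow polynomial-time computation between them.

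A *word* is a finite sequence of labels, and $\Lambda$ is the empty word. We write $vw$ for the node reached by following the word $w$ from $v$, and $w^k$ for $k$ consecutive copies of $w$. The word $w$ is *closed at* $v$ if $vw=v$.

**Definitions:** Let $\mathit{trail}(v,w)$ be the subgraph, rooted at $v$, formed by the nodes and edges met in following $w$ from $v$. A *map* is a copy of a rooted subgraph of $G$, with its edge labels. We use the same notation for a subgraph and its map. A map is *finished* if each of its nodes has all $d$ outgoing edges.

We use three immediate facts.

- The trail of a closed word is strongly connected.
- A finished map is isomorphic to $G$, because no edge leaves it and $G$ is strongly connected.
- A strongly-connected unfinished map $H$ has, from each of its nodes, an *exit word* of length at most $n$. This word follows a shortest path in $H$ to a node with a missing label and then takes that label. Its last edge is not in $H$.

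## 3 Using a Closed Walk to Learn

In this section we show that any word can be repeated until it closes, and that any closed word can be mapped.

**Lemma 1** *Suppose the robots are together, and let $w$ be a word. In $O(n|w|)$ steps they can move to a common node $v$ and find the least $k\ge1$ with $vw^k=v$. Moreover, $k\le n$.*

**Proof:** Let $u$ be the starting node. In each stage Lewis follows $w^2$ and Clark follows $w$, so stage $i$ leaves them at $uw^{2i}$ and $uw^i$. They stop when a stage leaves them together.

By the pigeonhole principle, $uw^t=uw^{t+q}$ for some $t\ge0$ and $q\ge1$ with $t+q\le n$. One of the numbers $i=t+1,\dots,t+q$ is a multiple of $q$, and it satisfies $uw^{2i}=uw^i$. So the robots stop after some stage $i\le n$, at a node $v$ with $vw^i=v$. Clark now waits while Lewis repeats $w$, counting copies until one ends at Clark. □

Let $z$ be closed at $v$. *Position* $i$ is the point of the walk reached after the first $i$ labels of $z$. A *lap at position $i$* starts with both robots at $v$ and has four parts: Lewis walks to position $i$, Clark walks to position $i$, Lewis completes $z$, and Clark completes $z$.

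A lap takes $2|z|$ steps and returns both robots to $v$. In the second and third parts, one robot stands at position $i$ while the other passes through the earlier or the later positions. The lap therefore reports all positions that lie at the same node as position $i$.

**Lemma 2** *Suppose the robots are at $v$ and $z$ is closed at $v$. Then they can map $\mathit{trail}(v,z)$ in at most $n$ laps. If they already know the trail of a prefix of $z$, they need at most one lap per additional edge.*

**Proof:** Build the map along $z$ one label at a time, starting after the known prefix, if any. If the $i$th label follows an edge already in the map, there is nothing to do. Otherwise we add an edge, and we must decide which earlier position, if any, lies at the same node as position $i$. If a previous lap reported position $i$, we know the answer. If not, a lap at position $i$ supplies it. Each lap adds an edge, and no two laps are made at the same node. □

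## 4 Learning by Repetition

We can now state the main algorithm.

```
Learn-by-Repetition():
1  w := Λ
2  loop
3      move to a node v and find the least k ≥ 1 with v w^k = v   { Lemma 1 }
4      H := trail(v, w^k)                                         { Lemma 2 }
5      if H is finished then return H
6      mark the nodes v_j := v w^j in H, for 0 ≤ j < k
7      for j := 0 to k-1                             { the robots do not move }
8          if following w from v_j uses only edges of H
9              then append to w an exit word of H from the node v_j w
```

The marks in line 6 stay fixed while $w$ grows in lines 7–9. We call one pass through the outer loop a *round*.

**Theorem 3** *The algorithm* **Learn-by-Repetition** *halts within $O(d^2n^6)$ steps and outputs a graph isomorphic to $G$.*

**Proof:** Any output is a finished map, and so it is isomorphic to $G$. To bound the number of steps, let

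$$\Phi=\sum_{u\in V}\bigl(\text{number of edges in }\mathit{trail}(u,w)\bigr).$$

Initially $\Phi=0$, and always $\Phi\le dn^2$. Appending to $w$ never decreases a term of the sum.

Consider a round that does not halt. The nodes $v_0,\dots,v_{k-1}$ are distinct because $k$ is minimal. Before line 7, each $\mathit{trail}(v_j,w)$ lies inside $H$, since it is traced by part of the closed walk. After lines 7–9, each contains an edge outside $H$. Hence the round increases $\Phi$ by at least $k$, while it increases $|w|$ by at most $kn$.

It follows that $|w|\le dn^3$ throughout, and that the values of $k$ sum to at most $dn^2+n$ over all rounds, including the last. By Lemmas 1 and 2, a round takes $O(nk|w|)=O(k\,dn^4)$ steps. The total is $O(d^2n^6)$. □

This completes the proof of [BS95, Theorem 12].

### 4.1 A Single Robot with a Pebble

The same argument proves the one-pebble theorem of [BF+02], with a better bound.

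**Corollary 4** *One robot with one pebble, given a number $\hat n\ge n$, can learn $G$ deterministically in $O(\hat n\,d^2n^5)$ steps.*

**Proof:** In line 3 the robot follows $w^{\hat n}$, which brings it to a node $v$ on a cycle of the function $u\mapsto uw$. It drops the pebble, finds $k$ as Lewis does, and picks the pebble up.

To make a lap at position $i$, it carries the pebble to that position and drops it. It goes once around the closed walk, noting where it sees the pebble, then picks the pebble up and continues to $v$. This again takes $2|z|$ steps.

Only the cost of line 3 changes. It is now $O(\hat n\,dn^3)$ in each of at most $dn^2+1$ rounds. □

## 5 Improvements to the Algorithm

The word $w$ is long because it serves all $n$ starting nodes. To save a factor of $n$, we let a decision tree select one short exit word. This section depends only on Lemma 2.

**Definitions:** A map $H$ *fits at* $v$ if it is a copy of a subgraph of $G$ rooted at $v$. A *test* is a pair of words $(\alpha,\gamma)$ with $\alpha$ a prefix of $\gamma$. Its *length* is $|\gamma|$, and its *answer at* $v$ is whether $v\alpha=v\gamma$. To perform it, Clark follows $\alpha$ and Lewis follows $\gamma$. They note whether they are together, and then Clark completes $\gamma$.

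Let $H$ be a strongly-connected map. For each edge $e$ of $H$, fix a word $z_e$ of length at most $2n$ that leads within $H$ from the root, through $e$, and back to the root. Let $\mathit{tour}(H)$ be the concatenation of these words. Its length is at most $2dn^2$, and its trail is $H$ from any node where $H$ fits.

**Lemma 5** *Suppose the robots are at $v$ and hold a strongly-connected map $H$. In $O(dn^3)$ steps they can either confirm that $H$ fits at $v$, ending at $v$, or find a test of length at most $4n$ whose answer at $v$ differs from its answer at every node where $H$ fits. In both cases they end together.*

**Proof:** The robots perform the tests $(\Lambda,z_e)$ in turn. Each positive answer leaves them at $v$. If some answer is negative, they stop, and that test is the one required.

Otherwise $z=\mathit{tour}(H)$ is closed at $v$, and they map $H'=\mathit{trail}(v,z)$ in $O(dn^3)$ steps by Lemma 2. If $H'$ and $H$ are the same rooted map, then $H$ fits at $v$. If not, some two prefixes of $z$ lead to the same node in exactly one of $H$ and $H'$, since such coincidences determine a trail. Every $z_e$ is closed at the root of both maps. We may therefore replace the two prefixes by a prefix $\alpha$ of some $z_e$ and a prefix $\beta$ of some $z_f$. The required test is $(\alpha,z_e\beta)$. □

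The algorithm keeps a binary tree with a test at each internal vertex. Each leaf $c$ holds a strongly-connected unfinished map $H_c$ and an exit word $x_c$ from its root. A *new* leaf holds the map with one node and no edges, which fits everywhere.

To *descend*, the robots perform the test at the top of the tree, pass to the child selected by the answer, and continue in this way until they reach a leaf. To make a *stride* from leaf $c$, they follow $x_c$ together and descend again. During a stride both robots follow the same word.

Lewis cannot perform tests alone. However, the strides become periodic, so he can predict them and walk them while Clark waits.

```
Learn-with-Tree():
1  tree := one new leaf;  N := 1                        { N is a guess for n }
2  loop
3      descend; then make 3N strides, recording their words y_1, ..., y_3N
4      let v be the current node and c the current leaf
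5      check whether H_c fits at v                                 { Lemma 5 }
6      if it does not
7          then replace c by the test found, with two new leaves below it
8          else look for p, 1 ≤ p ≤ N, with y_(i+p) = y_i for N < i ≤ 2N
9               if p exists, Lewis follows the last p recorded words
                    cyclically, until one ends at Clark or he has followed N
10              y := the whole word that Lewis followed in line 9
11              if y is closed at v and begins with x_c
12                  then H_c := trail(v, tour(H_c) y)              { Lemma 2 }
13                       if H_c is finished then return H_c, else update x_c
14                  else Clark follows y;  N := 2N
```

If no $p$ exists, then $y=\Lambda$ and line 14 is executed.

**Lemma 6** *Line 14 is never executed when $N\ge n$.*

**Proof:** Imagine that the strides of line 3 continue forever, with words $y_1,y_2,\dots$. Let $u_i$ be the node at which the $i$th descent begins. Stride $i$ starts where that descent ends. Since the tree is fixed, $u_i$ determines the starting node of stride $i$, the word $y_i$, and the node $u_{i+1}$. Hence, for $i\ge n$, these all repeat with a common period $q\le n\le N$. In particular, $p=q$ satisfies line 8.

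Now let $p$ be any value satisfying line 8. The sequences $(y_i)_{i>N}$ and $(y_{i+p})_{i>N}$ both have period $q$ and agree in their first $N\ge q$ terms, so they are equal. The words that Lewis follows in line 9 are therefore $y_{3N+1},y_{3N+2},\dots$. He starts at $v$, where stride $3N+1$ would start. Thus he begins with $x_c$ and is back at $v$ after at most $q$ words. □

**Theorem 7** *The algorithm* **Learn-with-Tree** *halts within $O(d^2n^5)$ steps and outputs a graph isomorphic to $G$.*

**Proof:** Any output is a finished trail, and so it is isomorphic to $G$.

The algorithm maintains the following invariant: for each leaf $c$, the descent from some node of $G$ reaches $c$ and ends at a node where $H_c$ fits. Line 12 preserves this, because the new map fits at $v$. In line 7, the new test has different answers at $v$ and at the node supplied by the invariant, so each new leaf is reached by some descent.

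A starting node determines its leaf. The tree therefore has at most $n$ leaves, and fewer than $2n$ leaves are ever created. Each execution of line 12 keeps the edges of $H_c$ and adds at least the last edge of $x_c$. A map has at most $dn$ edges, so fewer than $2dn^2$ edges are added in the whole run. Line 7 is executed fewer than $n$ times. By Lemma 6, line 14 is executed at most $\lceil\log_2 n\rceil$ times, and $N<2n$ throughout. Hence there are $O(dn^2)$ rounds.

A stride consists of an exit word and fewer than $n$ tests of length at most $4n$, so it takes $O(n^2)$ steps. Thus lines 3, 9, and 14 take $O(n^3)$ steps, and $|y|=O(n^3)$. Together with Lemma 5, this shows that a round takes $O(dn^3)$ steps apart from line 12.

In line 12 the trail of the prefix $\mathit{tour}(H_c)$ is known. By Lemma 2, this line needs at most one lap of $O(dn^2+n^3)$ steps per added edge. Summing over $O(dn^2)$ rounds and $O(dn^2)$ added edges gives $O(d^2n^5)$ steps. □

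## 6 Conclusions and Open Problems

Two robots can learn an unlabeled directed graph without ever recognizing a place they have left. Cycle finding, laps, and one count give $O(d^2n^6)$ steps. A decision tree lowers this to $O(d^2n^5)$, still without randomness or false maps. Both algorithms use polynomial-time computation. Their decisions depend only on meetings, which both robots observe, so synchronized robots need no communication.

We do not know whether $O(d^2n^5)$ can be reached with a single word and no tree. Our analysis allows that word to have length $dn^3$, and it would be interesting to know whether the robots can always make do with a much shorter one.
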